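\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Strong Consistency of a Studentized BIC without Margin Conditions in Factor Analysis and Other Analytic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theorems for the Bayesian information criterion (BIC) under misspecification assume that the best models share their pseudo-true distributions and satisfy a quadratic margin condition. We show that studentizing the likelihood ratio makes both assumptions unnecessary. We consider iid data and a fixed finite family of models with compact subanalytic parameter sets, whose log-likelihood extends holomorphically in the parameter with a square-integrable envelope. Whenever two such models approximate the data law equally well, Vuong's statistic $t_n$ converges in distribution and satisfies $\limsup_n|t_n|/\sqrt{2\log\log n}\le1$ almost surely. No condition on identifiability, uniqueness, curvature or nesting is needed. Consequently, adding $\sqrt{c\log\log n}$ estimated standard errors to each BIC comparison gives a strongly consistent selector for every $c>2$, and no $c<2$ works for all families. If the log-likelihood ratio grows more slowly than every power of $n$, the added term is only $O_P(\sqrt{\log\log n})$. For bounded factor-analysis classes, with any zero restrictions and with complete or arbitrarily missing data, the only condition on the data law is a finite fourth moment.
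\end{abstract}

\paragraph{Keywords.}
Bayesian information criterion; factor analysis; law of the iterated logarithm; misspecification; singular models; Vuong statistic.

\section{Introduction}

A factor model is seldom an exact description of the data to which it is fitted. The natural target of order selection is then the pseudo-true order: the smallest number of factors among the candidates that are closest to the data law in Kullback--Leibler divergence. Candidates that are not closest are easy to discard, since they lose log-likelihood at a linear rate. The difficulty lies in comparing two candidates that are equally close.

\citet{NH2026} proved that the BIC finds the pseudo-true order almost surely over finite families of compact factor-analysis classes. Besides a fourth moment and a condition on parameter counts, they assume that all optimal models have the same set of pseudo-true covariances, their condition (M2), and that the population criterion falls off quadratically from this set, their condition (M3). Both conditions concern the unknown data law. Related hypotheses underlie the results on BIC-sized penalties in \citet{SinWhite1996} and \citet{Nguyen2024}. The alternative offered by those two papers is a penalty of larger order than $\sqrt n$. It needs no such hypotheses, but it overlooks correlations of size $n^{-1/4}$. Nguyen and Hirose ask whether their conditions can be verified or replaced in wider classes of latent-variable models, whether incomplete data can be treated, and whether there is a canonical minimal penalty.

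We answer these questions, for analytic models, by changing the scale on which likelihoods are compared. Let $T_{k,n}$ and $T_{j,n}$ be the maximized log-likelihoods of two models. Let $\widehat\sigma_{kj,n}$ be the sample standard deviation of the $n$ pointwise log-likelihood ratios between the two fits. The statistic of \citet{Vuong1989} is
\[
t_{kj,n}=\frac{T_{k,n}-T_{j,n}}{\sqrt n\,\widehat\sigma_{kj,n}}.
\]
Its classical theory requires unique interior pseudo-true parameters and nonsingular Hessians. Comparisons between factor orders typically violate these requirements \citep{Drton2009,CMZ2020}.

Our main result is that they can all be dropped. Suppose that the data are iid, that the parameter sets are compact and subanalytic, and that the log-likelihood has a holomorphic extension with a square-integrable envelope. If the two models are equally close to the data law, then
\[
\limsup_{n\to\infty}\frac{|t_{kj,n}|}{\sqrt{2\log\log n}}\le1\qquad\text{almost surely,}
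\]
and $t_{kj,n}$ converges in distribution. The numerator may be of order $1$, of order $\sqrt n$, or of an intermediate order such as $n^{1/3}$. In each case the denominator matches it, and the bound is the one that holds for a single standardized sample mean.

A variance-corrected BIC is therefore strongly consistent throughout this class of models, with neither (M2) nor (M3) and with no condition on parameter counts. The correction uses only the pointwise log-likelihoods of the fitted models. Its critical threshold, $2\log\log n$ on the scale of $t_{kj,n}^2$, cannot be lowered in general. Under the hypotheses of Nguyen and Hirose the correction is negligible in probability next to the BIC penalty. The class includes factor analysis with arbitrarily missing data, probit item factor models, latent class models, and Gaussian mixtures fitted to bounded data, each with the parameter bounds described in Section~\ref{sec:ass}.

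The main theorem is not a consequence of empirical-process bounds alone. Such bounds control the centered part of $T_{k,n}-T_{j,n}$. They do not control the difference between the population log-likelihoods of the two fits, and for general compact parameter sets the theorem is false. We show that in analytic models this difference cancels a fraction of the centered part, and that the fraction asymptotically lies in a finite set of rational numbers. The argument adapts the curve-selection method behind the gradient inequality of \citet{BL1971} and the characteristic exponents of \citet{KMP2000} to perturbations in an infinite-dimensional space.

Section~\ref{sec:notation} gives the setting. Section~\ref{sec:main} states the results and two factor-analysis examples, and Section~\ref{sec:discussion} relates them to earlier work. The proofs are in the appendices.

\section{Notation and technical preliminaries}\label{sec:notation}

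\subsection{Mathematical setup and notation}

The observations $X_1,X_2,\dots$ are iid with law $P_0$. Model $k\in[m]=\{1,\dots,m\}$ has a nonempty parameter set $\Theta_k\subset\R^N$ and an order $q_k$. Put $\Theta=\bigcup_k\Theta_k$, and let $f(x,\theta)$ be the log-likelihood of one observation. Models with unrelated parametrizations fit this notation after their parameter sets are padded with zeros and translated apart. We never use that $e^f$ is a density, so $-f$ may be any loss function.

Write
\[
\ell_n(\theta)=\sum_{i=1}^nf(X_i,\theta),\qquad T_{k,n}=\max_{\theta\in\Theta_k}\ell_n(\theta),
\]
and let $\widehat\theta_{k,n}$ be any measurable choice of maximizer. Define
\[
\widehat\sigma_{kj,n}^2=\frac1n\sum_{i=1}^n\bigl\{f(X_i,\widehat\theta_{k,n})-f(X_i,\widehat\theta_{j,n})\bigr\}^2-\Bigl(\frac{T_{k,n}-T_{j,n}}n\Bigr)^2.
\]
The statistic $t_{kj,n}$ is as in the Introduction, with $t_{kj,n}=0$ when $\widehat\sigma_{kj,n}=0$. Convergence in distribution is written $\Rightarrow$.

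\subsection{Population quantities}

Let $Q(\theta)=\E f(X_1,\theta)$ and $\sigma^2(\theta,\theta')=\mathrm{Var}\{f(X_1,\theta)-f(X_1,\theta')\}$. Following \citet{NH2026}, put
\[
V_k=\max_{\Theta_k}Q,\qquad K_*=\argmax_{k\in[m]}V_k,\qquad q_*=\min\{q_k:k\in K_*\}.
\]
We call models $k$ and $j$ \emph{tied} if $V_k=V_j$. The standardized score of a pair of parameters is
\[
\zeta_n(\theta,\theta')=\frac{\ell_n(\theta)-\ell_n(\theta')-n\{Q(\theta)-Q(\theta')\}}{\sqrt n\,\sigma(\theta,\theta')},
\]
with $\zeta_n(\theta,\theta')=0$ when $\sigma(\theta,\theta')=0$.

\subsection{Technical assumptions}\label{sec:ass}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item Each $\Theta_k$ is compact and subanalytic. Compact semialgebraic sets qualify.
\item There is a bounded open set $\mathcal U\subset\mathbb C^N$ containing $\Theta$ to which every $f(x,\cdot)$ extends holomorphically. The extension is measurable in $x$ and real on $\mathcal U\cap\R^N$, and $\bar f(x)=\sup_{\mathcal U}|f(x,\cdot)|$ satisfies $\E\bar f(X_1)^2<\infty$.
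\end{enumerate}
\end{assumption}

Nothing is assumed about the maximizers of $Q$. They may form singular sets, lie on the boundary, and represent many different distributions.

The factor-analysis classes of \citet{NH2026} are
\[
\mathcal F_k=\bigl\{\Lambda\Lambda^\top+\Psi:\ \Lambda\in\R^{p\times q_k}\text{ vanishes off }E_k,\ \|\Lambda\|_F\le M,\ \underline\psi I_p\preceq\Psi\preceq\overline\psi I_p\bigr\},
\]
where $E_k\subset[p]\times[q_k]$, the matrix $\Psi$ is diagonal or spherical, and $0<\underline\psi<\overline\psi<\infty$. To allow missing values, let $X=(O,Y_O)$, where $O\subset[p]$ lists the observed coordinates of a random vector $Y\in\R^p$. The joint law of $(O,Y)$ is arbitrary.

\begin{proposition}[Models that are covered]\label{prop:examples}
Assumption~\ref{ass} holds in the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\Theta_k=\mathcal M\times\mathcal F_k$ for a closed ball $\mathcal M\subset\R^p$, $f(X,(\mu,\Sigma))$ is the $\mathcal N(\mu_O,\Sigma_{OO})$ log-density at $Y_O$, and $\E\|Y_O\|^4<\infty$.
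\item Condition \textup{(A1)} holds, $P_0$ is carried by a compact Euclidean set $\mathcal X$, and $f$ is real analytic near $\mathcal X\times\Theta$.
\end{enumerate}
\end{proposition}

With complete data, the restriction to $\mathcal M$ is almost surely eventually inactive when $\E Y$ is interior to $\mathcal M$. Our results for a fixed $P_0$ thus also cover an unrestricted mean. Case (ii) includes latent class models and probit item factor models whose cell probabilities are bounded away from zero. It also includes Gaussian mixtures with bounded parameters and uniformly nonsingular covariances, fitted to bounded data.

\subsection{A Hilbert-space representation}\label{sec:hilbert}

Let $\mathcal B$ be the separable real Hilbert space of square-integrable holomorphic functions on $\mathcal U$ that are real on $\mathcal U\cap\R^N$, with inner product $\mathrm{Re}\int g\bar h$. The functions $f_i=f(X_i,\cdot)-Q$ are iid centered elements of $\mathcal B$ with $\E\|f_1\|^2<\infty$. Let $C$ be their covariance operator and let $H=(\ker C)^\perp$. Then $f_i\in H$ almost surely. Put
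\[
\xi_n=n^{-1/2}\sum_{i=1}^nf_i,\qquad\text{so that}\qquad \ell_n=nQ+\sqrt n\,\xi_n.
\]
Let $\xi$ be a centered Gaussian element of $H$ with covariance $C$, and write $|v|_C=\ip{Cv}v^{1/2}$.

For real $\theta\in\mathcal U$, evaluation at $\theta$ is continuous, so $h(\theta)=\ip h{F(\theta)}$ for all $h\in H$ and a unique $F(\theta)\in H$. By Cauchy's estimates, $F$ is locally the sum of a norm-convergent power series. For $z=(\theta,\theta')$ write
\[
G(z)=Q(\theta)-Q(\theta'),\qquad D(z)=F(\theta)-F(\theta').
\]
Then $\sigma(z)=|D(z)|_C$, and $\zeta_n(z)=\ip{\xi_n}{D(z)}/\sigma(z)$ whenever $\sigma(z)>0$.

\begin{proposition}[Comparison of norms]\label{prop:norm}
Under Assumption~\ref{ass} there is $L<\infty$ such that $\|D(z)\|\le L\sigma(z)$ for all $z\in\Theta^2$. Moreover, almost surely,
\[
\widehat\sigma_{kj,n}=\{1+o(1)\}\,\sigma(\widehat\theta_{k,n},\widehat\theta_{j,n}).
\]
\end{proposition}

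\section{Main results}\label{sec:main}

\begin{theorem}[Iterated-logarithm bound for Vuong's statistic]\label{thm:lil}
Let Assumption~\ref{ass} hold, and let models $k$ and $j$ be tied. There is a nonrandom finite set $\mathcal R\subset\mathbb Q\cap(0,1]$ such that the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item For all large $n$, $\widehat\sigma_{kj,n}=0$ implies $T_{k,n}=T_{j,n}$. Moreover,
\[
\min_{\kappa\in\mathcal R}\bigl|t_{kj,n}-\kappa\,\zeta_n(\widehat\theta_{k,n},\widehat\theta_{j,n})\bigr|=o(\|\xi_n\|).
\]
\item $\displaystyle\limsup_{n\to\infty}|t_{kj,n}|/\sqrt{2\log\log n}\le1$.
\end{enumerate}
\end{theorem}

The familiar values are $\kappa=1$ for regular strictly non-nested models and $\kappa=1/2$ for regular nested ones. Proposition~\ref{prop:missing} gives a factor model with $\kappa=3/4$.

The second theorem shows that the denominator of $t_{kj,n}$ is also never too large.

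\begin{theorem}[Limit law and exactness of the scale]\label{thm:law}
Let Assumption~\ref{ass} hold, and let models $k$ and $j$ be tied.
\begin{enumerate}[label=(\roman*)]
\item $t_{kj,n}\Rightarrow\tau$ for a real random variable $\tau$ that has no atom except possibly at $0$. Both $\PP(\widehat\sigma_{kj,n}=0)$ and $\PP(t_{kj,n}=0)$ tend to $\PP(\tau=0)$.
\item $\sqrt n\,\widehat\sigma_{kj,n}\le O_P(1)\,|T_{k,n}-T_{j,n}|$ with probability tending to one.
\item If $T_{k,n}-T_{j,n}=O_P(n^\delta)$ for every $\delta>0$, then $\sqrt n\,\widehat\sigma_{kj,n}=O_P(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Calibration]
By part (i), the distribution function of $t_{kj,n}$ converges uniformly. It can therefore be estimated by subsampling \citep{PR1994}, with no rate of convergence to specify. Let $\widehat J_n$ be the empirical distribution function of the statistic over $\lfloor n/r_n\rfloor$ disjoint blocks of size $r_n$, where $r_n\to\infty$ and $r_n=o(n)$. Then $\widehat J_n$ converges uniformly in probability to the distribution function of $\tau$. Under a tie, the event $\{t_{kj,n}>0,\ \widehat J_n(t_{kj,n})>1-\alpha\}$ thus has limiting probability $\min\{\alpha,\PP(\tau>0)\}$.
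\end{remark}

\subsection{Consistency of the studentized BIC}

Choose deterministic $a_{kj,n}\ge0$ and $b_n\ge0$. We retain a model if no competitor beats it by too much:
\begin{equation}\label{eq:selector}
\widehat{\mathcal K}_n=\Bigl\{j:\ T_{k,n}-T_{j,n}\le a_{kj,n}+\sqrt{nb_n}\,\widehat\sigma_{kj,n}\text{ for all }k\Bigr\},\qquad
\widehat q_n=\min_{j\in\widehat{\mathcal K}_n}q_j.
\end{equation}
The set is nonempty, since it contains every maximizer of $T_{j,n}$. Given complexity counts $d_k$, take $a_{kj,n}=\frac12(d_k-d_j)_+\log n$. If $b_n=0$, the least complex retained models are BIC choices. For $b_n>0$ we call this rule the \emph{studentized BIC}. One may also take $a_{kj,n}=0$, which gives a studentized analogue of the criterion of \citet{HQ1979} that uses no parameter counts.

\begin{corollary}[Consistency]\label{cor:cons}
Let Assumption~\ref{ass} hold, and suppose that $a_{kj,n}=o(n)$ for all $k,j$ and that $b_n=o(n)$.
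\begin{enumerate}[label=(\roman*)]
\item If $\liminf_nb_n/\log\log n>2$, then almost surely $\widehat{\mathcal K}_n=K_*$ and $\widehat q_n=q_*$ for all large $n$.
\item If $b_n\to\infty$, then $\PP(\widehat{\mathcal K}_n=K_*)\to1$.
\end{enumerate}
In particular, both conclusions hold for the factor classes of Proposition~\ref{prop:examples}(i), under every missingness mechanism and every data law with finite fourth moments.
\end{corollary}

Since the whole set $K_*$ is recovered, any fixed preference among optimal models can be applied consistently. The complexity counts need not separate the orders.

\subsection{The cost of the correction}

Let $b_n=c\log\log n$. By Theorem~\ref{thm:law}(ii), the correction between tied models exceeds the likelihood difference that it must absorb by at most a factor $O_P(\sqrt{\log\log n})$. Under their conditions (M1)--(M3), \citet{NH2026} show that $T_{k,n}-T_{j,n}=O(\log\log n)$ almost surely for $k,j\in K_*$. Theorem~\ref{thm:law}(iii) then gives
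\[
\sqrt{nb_n}\,\widehat\sigma_{kj,n}=O_P\bigl(\sqrt{\log\log n}\bigr),
\]
which is negligible next to $\log n$.

The next result concerns weak signals. The sample of size $n$ is now drawn from a law $P_n$, and $Q_n(\theta)=\int f(x,\theta)\,dP_n(x)$. The quantities $\sigma$ and $q_*$ still refer to $P_0$.

\begin{proposition}[Detection of weak factors]\label{prop:power}
Let Assumption~\ref{ass} hold for $P_0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $P_n\ll P_0$ and $\sup_n\int\bar f^2dP_n<\infty$. Suppose also that, for a fixed $k$, some $\theta_n\in\Theta_k$ and some $c>0$,
\[
Q_n(\theta_n)-Q_n(\theta)\ge c\,\sigma^2(\theta,\theta_n)\qquad\text{for all }\theta\in\Theta\text{ and all }n.
\]
Let $\delta_n$ be the infimum of the left side over the models of order below $q_k$. If all $a_{lj,n}$ equal $b_n$, with $b_n\to\infty$ and $n\delta_n/b_n\to\infty$, then $P_n^n(\widehat q_n=q_k)\to1$.
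\item Let $\widetilde q_n$ be any selector that is strongly consistent under $P_0$. If $n\,\KL(P_n\|P_0)=o(\log\log n)$, then $\liminf_nP_n^n(\widetilde q_n\ne q_*)=0$.
\end{enumerate}
\end{proposition}

The hypotheses on $P_n$ in (i) hold for complete Gaussian data with $(\mu_n,\Sigma_n)\in\mathcal M\times\mathcal F_k$, because Gaussian Kullback--Leibler divergence dominates squared parameter distance on compact sets. With $b_n=3\log\log n$, the rule in (i) is strongly consistent, and it finds the order as soon as the distance from $\Sigma_n$ to the lower-order classes is of larger order than $\sqrt{(\log\log n)/n}$. Part (ii), a change-of-measure bound of the type due to \citet{Farrell1964}, shows that no strongly consistent selector improves this rate.

\subsection{Two factor-analysis examples}

In both examples $\Psi$ is diagonal, $\underline\psi\le1/4$, $\overline\psi\ge2$, $M\ge2$, and $\mathcal M$ is the unit ball. The first shows that the constants above are sharp. It is an instance of Vuong's classical case.

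\begin{proposition}[A confirmatory family]\label{prop:sharp}
Let $p=6$, with complete data. Model~$1$ has one factor, loading on variables $1,2$. Model~$2$ has two factors, loading on variables $3,4$ and on variables $5,6$. Let $P_0$ be centered Gaussian with unit variances, with the three pairs independent and having correlations $\sqrt7/4$, $1/2$ and $1/2$. Then $q_*=1$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\limsup_nt_{21,n}/\sqrt{2\log\log n}=1$ almost surely. If $a_{21,n}=o(\sqrt n)$ and $\limsup_nb_n/\log\log n<2$, then almost surely $\widehat q_n\neq q_*$ infinitely often.
\item Any deterministic penalty that is consistent under $P_0$ has a gap between the two models of larger order than $\sqrt n$. With probability tending to one, it selects the wrong order when the three correlations are $0$, $n^{-1/4}$ and $n^{-1/4}$.
\end{enumerate}
\end{proposition}

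The second example shows that, with incomplete data, the ordinary BIC can fail for nested exploratory models that share a unique pseudo-true distribution. The construction is modeled on the bivariate example of \citet{Murray1977}.

\begin{proposition}[An exploratory family with missing values]\label{prop:missing}
Let $p=2$, and let models $1$ and $2$ be the dense models with zero factors and one factor. Let $Y\sim\mathcal N(0,I_2)$. Given $Y$, observe both coordinates with probability $\frac79\exp(-\frac23\|Y\|^2)$, and otherwise observe one coordinate chosen by a fair coin. Then $q_*=0$ and, for a standard normal $Z$,
\[
n^{-1/3}(T_{2,n}-T_{1,n})\Rightarrow\tfrac34\,(Z^4/36)^{1/3},\qquad t_{21,n}\Rightarrow\tfrac34|Z|.
\]
Thus the BIC selects one factor with probability tending to one, whereas the studentized BIC of Corollary~\ref{cor:cons}(i) almost surely eventually selects none.
\end{proposition}

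\section{Discussion}\label{sec:discussion}

\subsection{Why compactness is not enough}

The likelihood ratio splits as
\[
T_{k,n}-T_{j,n}=nG(\widehat z)+\sqrt n\,\sigma(\widehat z)\,\zeta_n(\widehat z),\qquad\widehat z=(\widehat\theta_{k,n},\widehat\theta_{j,n}).
\]
Under misspecification, $G(\widehat z)$ can be as large as $\sigma(\widehat z)$, which would make $t_{kj,n}$ of order $\sqrt n$. This does happen for compact sets that are not subanalytic.

Take $P_0=\mathcal N(0,I_2)$ and $f(x,\theta)=x^\top\theta-\|\theta\|^2/2$. With $e(u)=(\cos u,\sin u)$ and $w_l=2^{-l^2}$, let
\[
\Theta_k=\{e(0)\}\cup\{(1+kw_l)\,e(2^{-l}):l\ge1\},\qquad k=1,2.
\]
These models are tied. Let $n=2^{2i^2-3i}$ with $i$ large, and consider the event $\sqrt n\bar X_n\in[-1,1]\times[1,2]$, which has fixed positive probability. Relative to $e(0)$, the point with index $l<i$ has negative average log-likelihood, since $n^{-1/2}=o(w_{i-1})$. For $l\ge i$ the value is $\bar X_{n,2}\,2^{-l}\{1+o(1)\}$, uniformly in $l$. Both models therefore choose $l=i$. The pointwise log-likelihood ratio is $w_i\{1+\frac32w_i-x^\top e(2^{-i})\}$, so $t_{12,n}=\sqrt n\{1+o_P(1)\}$ on this event.

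Condition (A1) excludes such behavior. Unlike a margin condition, it can be checked from the definition of the models.

\subsection{Tests of Vuong type}

\citet{Vuong1989} treats regular models by a two-step procedure, which \citet{MYP2016} apply to structural equation models. \citet{Shi2015} derives the limit of the studentized statistic for regular overlapping models and modifies it to control size uniformly. \citet{SW2017} and \citet{LiaoShi2020} give other modifications with uniform guarantees. Uniformity is a stronger property than any proved here, but those results rest on regular expansions about pseudo-true values. Theorems~\ref{thm:lil} and~\ref{thm:law} concern the unmodified statistic at a fixed law and need no such expansion. We know of no earlier result that gives even its tightness at this level of generality.

\subsection{Generic and data-driven penalties}

The PanIC criteria of \citet{Nguyen2024} apply to Lipschitz losses, a wider class than ours, with penalty gaps of larger order than $\sqrt n$. Proposition~\ref{prop:sharp}(ii) confirms that deterministic penalties cannot avoid this size, even among factor models.

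The form of \eqref{eq:selector} has precedents. \citet{Shimodaira1998} and \citet{HLN2011} build confidence sets of models from studentized pairwise comparisons, and \citet{MP2009} penalize by a sample standard deviation. Penalties that adapt to an unknown margin are studied by \citet{Koltchinskii2006} and \citet{AB2011}. Those are computed from suprema over sets of near-minimizers and aim at risk bounds. What is new here is that the variance of a single pair of fits suffices for exact recovery of $K_*$, with a sharp universal threshold.

\subsection{Singular learning theory}

Likelihood ratios at singular points of correctly specified models are analyzed by \citet{LiuShao2003}, \citet{Drton2009} and \citet{Ekvall2026}. Almost-sure bounds are given by \citet{GvH2013}. The use of analytic log-likelihoods and resolution of singularities in statistics is due to \citet{Watanabe2009}. Under misspecification, his expansions assume a variance condition that plays the role of (M2) and (M3). \citet{Watanabe2010} gives a Gaussian location example with $n^{1/3}$ fluctuations where it fails, and \citet{NW2022} treat non-unique optimal distributions. These works describe one model at a time. The studentized statistic depends on the difference between two fits, in which the leading terms may cancel, so we apply the geometric tools to pairs of parameters.

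\subsection{Limitations and extensions}

The candidate family and the dimension are fixed, and the maximizers are global. The consistency statements are pointwise in $P_0$, and we make no finite-sample claim. Condition (A2) can fail for smooth models, for example for Gaussian mixtures with unbounded data and for logistic item response models with normal traits. The constant $2$ is sharp over all families, but a particular family may tolerate less.

Theorem~\ref{thm:lil}(i) uses independence only through laws of large numbers, so it also holds for stationary ergodic data. Finding the sharp threshold under dependence, and allowing the family to grow with $n$, are natural next problems.

\appendix

\section{Proofs of preliminary propositions}

\subsection{Proof of Proposition~\ref{prop:examples}}

In (i), $\mathcal F_k$ is a polynomial image of a compact semialgebraic set, so it is compact and semialgebraic. All principal minors of its elements are bounded away from zero. On a small complex neighborhood of $\Theta$, their real parts are bounded away from zero too. There the function
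\[
-\tfrac12\log\det\Sigma_{OO}-\tfrac12(Y_O-\mu_O)^\top\Sigma_{OO}^{-1}(Y_O-\mu_O)
\]
is holomorphic and bounded by a constant multiple of $1+\|Y_O\|^2$.

In (ii), a function that is real analytic near the compact set $\mathcal X\times\Theta$ has a bounded holomorphic extension to a complex neighborhood of that set. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}

Suppose that no $L$ exists. Then there are $z_r\to z$ in $\Theta^2$ such that $D(z_r)\neq0$ and the unit vectors $u_r=D(z_r)/\|D(z_r)\|$ satisfy $C^{1/2}u_r\to0$. The range of $C^{1/2}$ is dense in $H$, so $u_r\to0$ weakly.

The ring of real analytic germs at $z$ is Noetherian. Hence the ideal generated by the germs $\ip v{D(\cdot)}$, $v\in H$, is generated by those of finitely many vectors $v_1,\dots,v_s$. For each $v\in H$ there is therefore $c_v<\infty$ such that, for large $r$,
\[
|\ip v{u_r}|\le c_v\rho_r,\qquad\text{where }\rho_r=r^{-1}+\sum_{i=1}^s|\ip{v_i}{u_r}|\to0.
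\]
So $u_r/\rho_r$ is weakly bounded, although its norm tends to infinity. This contradicts the uniform boundedness principle.

Let $\widehat C_n$ be the sample covariance operator of $f_1,\dots,f_n$. By the strong law in the space of Hilbert--Schmidt operators, $\|\widehat C_n-C\|_{\mathrm{op}}\to0$ almost surely. At $z=(\widehat\theta_{k,n},\widehat\theta_{j,n})$ we have $\widehat\sigma_{kj,n}^2=\ip{\widehat C_nD(z)}{D(z)}$. Hence
\[
|\widehat\sigma_{kj,n}^2-\sigma^2(z)|\le L^2\|\widehat C_n-C\|_{\mathrm{op}}\,\sigma^2(z),
\]
which proves the second claim. \qed

\section{Auxiliary lemmas and technical results}

\subsection{Standard tools}

``Definable'' means definable in the o-minimal structure $\R_{\mathrm{an}}$. For (T1) and (T2), see \citet{DvdD1988} and \citet{vdDM1996}.

\begin{enumerate}[label=(T\arabic*)]
\item Compact subanalytic sets are definable, as are the restrictions to them of functions analytic nearby. Definable sets are subanalytic, and first-order constructions preserve definability. A definable subset of $\R$ is a finite union of points and intervals. Every definable set is a finite disjoint union of definable embedded analytic submanifolds, and their tangent bundles are definable.
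\item A bounded definable function on $(0,1)$ is given near $0$ by a convergent power series in a root of its argument. If $x$ is in the closure of a definable set $\mathcal S$, there is an arc, analytic at $u=0$, that starts at $x$ and lies in $\mathcal S$ for small $u>0$.
\item A compact subanalytic set is the image of a compact analytic manifold under an analytic map. Suppose that a real analytic function on a manifold does not vanish identically on any component. Then, after composition with a proper surjective analytic map from another manifold, it is locally a monomial times a nonvanishing function \citep[Theorem~0.1 and Corollary~4.9]{BM1988}.
\item Since $\E\|f_1\|^2<\infty$, we have $\xi_n\Rightarrow\xi$ in $H$. Almost surely, the distance from $\xi_n/\sqrt{2\log\log n}$ to $\{C^{1/2}v:\|v\|\le1\}$ tends to zero \citep[Chapters~8 and~10]{LT1991}.
\end{enumerate}

For the rest of this appendix, Assumption~\ref{ass} holds and models $k$ and $j$ are tied. For $h\in H$ put
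\[
\Delta(h)=\max_{\Theta_k}(Q+h)-\max_{\Theta_j}(Q+h),\qquad
\mathcal A(h)=\argmax_{\Theta_k}(Q+h)\times\argmax_{\Theta_j}(Q+h).
\]
Partition $\Theta_k$ and $\Theta_j$ into manifolds as in (T1). A product $S$ of one piece from each partition is called a \emph{stratum}. A maximizer is a critical point on the piece that contains it. Thus, for $z\in\mathcal A(h)\cap S$,
\begin{equation}\label{eq:crit}
\Delta(h)=G(z)+\ip h{D(z)},\qquad dG(z)v+\ip h{dD(z)v}=0\quad\text{for all }v\in T_zS.
\end{equation}
With $c_0=2\max_\Theta\|F\|$, both components of $z$ have $Q$-values in $[V_k-c_0\|h\|,V_k]$, so
\begin{equation}\label{eq:tie}
|G(z)|\le c_0\|h\|.
\end{equation}

\subsection{A deterministic likelihood comparison}

\begin{lemma}\label{lem:euler}
There is a finite set $\mathcal R\subset\mathbb Q\cap(0,1]$ with the following property. For every $\delta>0$ there is $\eta_0>0$ such that
\[
\min_{\kappa\in\mathcal R}\bigl|\Delta(h)-\kappa\ip h{D(z)}\bigr|\le\delta\,\|h\|\,\|D(z)\|\qquad\text{whenever }\|h\|\le\eta_0\text{ and }z\in\mathcal A(h).
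\]
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. There are finitely many strata, so it suffices to treat $z$ in one stratum $S$.

\emph{Step 1: elimination of $h$.} Let $\mathcal S$ be the set of $(z,\eta,y)\in S\times(0,1]\times\R$ such that $|G(z)|\le c_0\eta$ and
\begin{equation}\label{eq:gram}
|sy-dG(z)v|\le\eta\,\|sD(z)+dD(z)v\|\qquad\text{for all }s\in\R,\ v\in T_zS.
\end{equation}
If $0<\|h\|\le1$ and $z\in\mathcal A(h)\cap S$, then $(z,\|h\|,\ip h{D(z)})\in\mathcal S$ by \eqref{eq:crit}, \eqref{eq:tie} and the Cauchy--Schwarz inequality. The squared norm in \eqref{eq:gram} is a quadratic form in $(s,v)$ whose coefficients are analytic near $\Theta^2$. Hence $\mathcal S$ is definable, even if $H$ is infinite-dimensional. Taking $v=0$ gives $|y|\le\eta\|D(z)\|$, so $\mathcal S$ is bounded.

\emph{Step 2: behavior along arcs.} Let $(z(u),\eta(u),y(u))$ be analytic at $0$, lie in $\mathcal S$ for small $u>0$, and have $\eta(0)=0$. Regard $G$ and $D$ as functions of $u$, and denote derivatives by dots. Then $G(0)=0$. We claim that, for some rational $\kappa\in(0,1]$,
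\begin{equation}\label{eq:arc}
G+y=\kappa y+O(u)\,\eta\|D\|\qquad\text{as }u\downarrow0.
\end{equation}
If $D\equiv0$, then \eqref{eq:gram} gives $y=0$ and $\dot G=0$, so $G\equiv0$ and the claim holds. Otherwise $D=u^\nu\{D_\nu+O(u)\}$ with an integer $\nu\ge0$ and $D_\nu\ne0$. Taking $s=-\nu$ and $v=u\dot z$ in \eqref{eq:gram} gives
\begin{equation}\label{eq:arc2}
|\nu y+u\dot G|\le\eta\,\|u\dot D-\nu D\|=O(u)\,\eta\|D\|.
\end{equation}
If $G\equiv0$, take $\kappa=1$. Otherwise $G$ vanishes at $0$ to a finite order $\lambda\ge1$, and $u\dot G=\lambda G\{1+O(u)\}$. By \eqref{eq:arc2} and $|y|\le\eta\|D\|$, we have $G=O(\eta\|D\|)=o(u^\nu)$. Hence $\lambda>\nu$. Using \eqref{eq:arc2} again,
\[
G=-(\nu/\lambda)\,y+O(u)\,\eta\|D\|.
\]
This is \eqref{eq:arc} with $\kappa=1-\nu/\lambda$.

\emph{Step 3: uniformity.} For small $\eta$, all points of $\mathcal S$ satisfy $|G+y|\le2\eta\|D\|$. Otherwise (T2) would give an arc of violating points with $\eta(0)=0$, contrary to \eqref{eq:arc}. This settles the points with $D=0$. At the other points put
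\[
(w,w')=\frac{(y,\ G+y)}{\eta\|D\|},
\]
which lies in $[-1,1]\times[-2,2]$ for small $\eta$. Let $\mathcal Z$ be the set of limit points of $(w,w')$ as $\eta\to0$. It is compact and definable. By (T2), applied to the graph of $(w,w')$, each point of $\mathcal Z$ is a limit along an arc as in Step~2. It therefore has the form $(w,\kappa w)$ with $\kappa\in\mathbb Q\cap(0,1]$. So
\[
\mathcal R=\{1\}\cup\{w'/w:(w,w')\in\mathcal Z,\ w\ne0\}
\]
is a definable set of rational numbers, and it is finite by (T1). For small $\eta$, every $(w,w')$ is within $\delta/2$ of $\mathcal Z$. Then $|w'-\kappa w|\le\delta$ for some $\kappa\in\mathcal R$, which is the required bound.
\end{proof}

\subsection{Gaussian null sets}

Part (i) of the next lemma is a version of Bulinskaya's lemma. Manifolds are second countable.

\begin{lemma}\label{lem:null}
Let $(A,B):E\to\R\times H$ be an analytic map on a finite-dimensional analytic manifold, and let $c\ne0$. The following hold almost surely.
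\begin{enumerate}[label=(\roman*)]
\item There is no $x$ with $B(x)\ne0$ at which $A+\ip\xi B$ and its differential both vanish.
\item There is no critical point $x$ of $\ip\xi B$ with $B(x)\neq0$ and $\ip\xi{B(x)}=c\,|B(x)|_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exhausting $\{B\neq0\}$ by compact sets shows that each exceptional subset of $H$ is a countable union of closed sets. Let $(e_i)$ be an orthonormal basis of $H$ consisting of eigenvectors of $C$. The coordinates of $\xi$ in this basis are independent nondegenerate normal variables.

For (i), it suffices to work on each open set $\{\ip{e_i}B\ne0\}$. Write $\xi=\xi'+\omega e_i$ with $\xi'\perp e_i$. A point as in (i) makes $\omega$ a critical value of $-(A+\ip{\xi'}B)/\ip{e_i}B$. Given $\xi'$, this has probability zero by Sard's theorem.

For (ii), partition $\{B\neq0\}$ into countably many analytic submanifolds on each of which the restriction of $B$ has constant rank. This is possible by induction on dimension, because the rank is that of an analytic Gram matrix. A critical point remains critical on its submanifold. There $B$ is locally a submersion followed by an immersion. We may therefore assume that $E$ is open in $\R^r$ and that $dB$ is injective.

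At a point as in (ii), the vectors $B,\partial_1B,\dots,\partial_rB$ are linearly independent, since $\xi$ is orthogonal to all but the first. Their projections on the span of some $r+1$ basis vectors are then independent. Fix such a choice, and work on the open set where this independence holds. Given the remaining coordinates of $\xi$, the $r+1$ equations in (ii) determine the chosen $r+1$ coordinates as a smooth function of $x\in\R^r$. The image of that function is Lebesgue null in $\R^{r+1}$. There are countably many choices, so (ii) follows.
\end{proof}

\subsection{Likelihood comparisons in generic directions}

Call $(\varepsilon_r,g_r,z_r)$ an \emph{approach} to $g\in H$ if $0<\varepsilon_r\to0$, $g_r\to g$ and $z_r\in\mathcal A(\varepsilon_rg_r)$.

\begin{lemma}\label{lem:generic}
For almost every $g$ under the law of $\xi$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
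\item Along every approach to $g$, eventually $\Delta(\varepsilon_rg_r)=0$ and $D(z_r)=0$.
\item There are $\gamma>0$, $W\ne0$ and $v\in H\setminus\{0\}$, depending only on $g$, such that along every approach to $g$,
\[
\varepsilon_r^{-\gamma}\Delta(\varepsilon_rg_r)\to W,\qquad\varepsilon_r^{1-\gamma}D(z_r)\to v.
\]
\end{enumerate}
Put $\tau(g)=0$ in case \textup{(a)} and $\tau(g)=W/|v|_C$ in case \textup{(b)}. Then $\tau(\xi)$ has no nonzero atom.
\end{lemma}

\begin{proof}
\emph{Step 1: monomial charts.} Fix a stratum $S$. By (T3), its closure is the image of a compact analytic manifold $\mathcal N$ under an analytic map $\pi$. Discard the components on which $D\circ\pi$ vanishes identically. On $\mathcal N\times\R$, with last coordinate $s$, consider
\[
\Xi=(G\circ\pi,\ s\,D\circ\pi)\in\R\times H.
\]
Apply the second part of (T3) to $s\|\Xi\|^2$, and keep the same names for the pullbacks. A factor of a monomial is a monomial times a unit. So near each point where $s=0$ there are coordinates $x$ in which
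\[
s=\pm x^\alpha,\qquad\|\Xi\|^2=x^{2\beta}\times(\text{a positive analytic function}).
\]
Here the unit in $s$ has been absorbed into a coordinate with $\alpha_i>0$. Every scalar component of $\Xi$ is $O(|x^\beta|)$, so the power series of $\Xi$ is divisible by $x^\beta$. Thus $\Xi=x^\beta\widetilde\Xi$, where $\widetilde\Xi$ is analytic and nowhere zero.

By properness, compact subsets of finitely many such charts cover $\{|s|\le\varepsilon_0\}$ for some $\varepsilon_0>0$. Every $(z,\varepsilon)\in S\times(0,\varepsilon_0]$ with $D(z)\ne0$ lifts to one of these compact sets. Do this for every stratum.

In each chart put $\Phi_g=\ip{(1,g)}\Xi$ and $\widetilde\Phi_g=\ip{(1,g)}{\widetilde\Xi}$. Where $\widetilde\Phi_g=0$, the $H$-component of $\widetilde\Xi$ is nonzero. By Lemma~\ref{lem:null}(i), we may discard a null set of $g$ and assume the following:
\begin{equation}\label{eq:good}
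\text{no restriction of $\widetilde\Phi_g$ to a coordinate subspace has a zero that is a critical point.}
\end{equation}

\emph{Step 2: subsequential limits.} Take an approach to $g$ with $D(z_r)\ne0$. Along a subsequence, the $z_r$ lie in one stratum $S$, and lifts $x_r$ of $(z_r,\varepsilon_r)$ converge to a point $x_*$ in one chart. Since $S$ is open in its closure, a neighborhood of $x_r$ is mapped into $S\times\R$. By \eqref{eq:crit}, $\Phi_{g_r}(x_r)=\Delta(\varepsilon_rg_r)$, and $d\Phi_{g_r}$ vanishes on $\ker ds$ at $x_r$.

Let $I=\{i:x_{*,i}=0\}$. Since $s(x_*)=0$, some $i_0\in I$ has $\alpha_{i_0}>0$. Put $\gamma=\beta_{i_0}/\alpha_{i_0}$. The vector field
\[
x_i\partial_i-(\alpha_i/\alpha_{i_0})\,x_{i_0}\partial_{i_0}
\]
annihilates $s$ and multiplies $x^\beta$ by $\beta_i-\gamma\alpha_i$. Apply it to $\Phi_{g_r}=x^\beta\widetilde\Phi_{g_r}$ at $x_r$. Divide by $x_r^\beta$, which is nonzero because $\Xi(x_r)\neq0$, and let $r\to\infty$. This gives
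\begin{equation}\label{eq:limitcrit}
x_{*,i}\,\partial_i\widetilde\Phi_g(x_*)+(\beta_i-\gamma\alpha_i)\,\widetilde\Phi_g(x_*)=0\qquad\text{for every }i.
\end{equation}
If $\widetilde\Phi_g(x_*)$ were zero, the equations with $i\notin I$ would contradict \eqref{eq:good}. So it is nonzero, and the equations with $i\in I$ give $\beta_i=\gamma\alpha_i$ for $i\in I$.

Pass to a subsequence on which $x_r^\beta$ has constant sign. With that sign, define on $E=\{x:x_i=0\text{ exactly for }i\in I\}$ the analytic map
\[
(A,B)=\pm\prod_{i\notin I}|x_i|^{\beta_i-\gamma\alpha_i}\ \widetilde\Xi.
\]
Then $\varepsilon_r^{-\gamma}\Xi(x_r)\to(A,B)(x_*)$, and hence
\begin{equation}\label{eq:sheet}
\varepsilon_r^{-\gamma}\Delta(\varepsilon_rg_r)\to A(x_*)+\ip g{B(x_*)}\ne0,\qquad\varepsilon_r^{1-\gamma}D(z_r)\to B(x_*).
\end{equation}
The equations \eqref{eq:limitcrit} with $i\notin I$ say that $x_*$ is a critical point of $A+\ip gB$ on $E$. The quadruples $(E,A,B,\gamma)$ that can arise form a finite list that does not depend on $g$.

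\emph{Step 3: stability in $g$.} By \eqref{eq:sheet}, the ratio $\varepsilon_r\|D(z_r)\|/|\Delta(\varepsilon_rg_r)|$ cannot tend to infinity along an approach to $g$. So there are $\rho,c_1>0$, depending on $g$, such that
\begin{equation}\label{eq:reverse}
\varepsilon\|D(z)\|\le c_1|\Delta(\varepsilon g')|\qquad\text{if }0<\varepsilon<\rho,\ \|g'-g\|<\rho,\ z\in\mathcal A(\varepsilon g').
\end{equation}
For such $\varepsilon$ and $g'$, the function $\varphi(u)=\Delta(\varepsilon g+u\varepsilon(g'-g))$ on $[0,1]$ is a difference of two Lipschitz convex functions. Where both are differentiable, $\varphi'(u)=\varepsilon\ip{g'-g}{D(z)}$ for any corresponding pair $z$ of maximizers. Thus $|\varphi'|\le c_1\|g'-g\|\,|\varphi|$ almost everywhere, and Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|\Delta(\varepsilon g')-\Delta(\varepsilon g)|\le\bigl(e^{c_1\|g'-g\|}-1\bigr)\,|\Delta(\varepsilon g)|.
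\end{equation}

For fixed $g$, the function $\varepsilon\mapsto\Delta(\varepsilon g)$ is definable and tends to zero with $\varepsilon$. If it vanishes for all small $\varepsilon$, then \eqref{eq:gronwall} and \eqref{eq:reverse} give case (a). Otherwise (T2) gives $\Delta(\varepsilon g)\sim W\varepsilon^\gamma$ with $W\ne0$ and $\gamma>0$. By \eqref{eq:gronwall}, $\Delta(\varepsilon_rg_r)\sim W\varepsilon_r^\gamma$ along every approach. Lemma~\ref{lem:euler} then forces $D(z_r)\ne0$ for large $r$. So Step~2 applies to every subsequence, and it always yields this same $\gamma$ and the critical value $W$.

\emph{Step 4: uniqueness of $v$.} Suppose that Step~2 produced two different limits $B(x_*)\ne B'(x_*')$, from quadruples $(E,A,B,\gamma)$ and $(E',A',B',\gamma)$. Then $(x_*,x_*')$ would be both a zero and a critical point of
\[
(x,x')\mapsto A(x)-A'(x')+\ip g{B(x)-B'(x')}
\]
on $E\times E'$. Lemma~\ref{lem:null}(i) excludes this outside another null set. Hence $\varepsilon_r^{1-\gamma}D(z_r)$ has a limit $v=B(x_*)$ that depends only on $g$.

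For small $\varepsilon$, both maxima defining $\Delta(\varepsilon g)$ are differentiable in $\varepsilon$ by (T2). The derivative of $\Delta(\varepsilon g)$ is then $\ip g{D(z)}$ for $z\in\mathcal A(\varepsilon g)$. Differentiating the series for $\Delta(\varepsilon g)$ gives
\begin{equation}\label{eq:eulerlimit}
\ip g{B(x_*)}=\gamma W,\qquad\text{and therefore}\qquad A(x_*)=(1-\gamma)W.
\end{equation}
In particular $v\ne0$, so case (b) holds.

\emph{Step 5: atoms.} The function $\tau$ is measurable, being an almost-everywhere limit along Borel selections of maximizers. Suppose that $\tau(g)=c\neq0$.

If $\gamma\ne1$, put $B^\circ=|A|^{(1-\gamma)/\gamma}B$ on $E^\circ=\{A\ne0\}$. At $x_*$ we have $\ip g{dB}=-dA$, so by \eqref{eq:eulerlimit},
\[
d\ip g{B^\circ}=|A|^{(1-\gamma)/\gamma}\Bigl\{\ip g{dB}+\frac{1-\gamma}\gamma\,\frac{\ip gB}A\,dA\Bigr\}=0.
\]
If $\gamma=1$, fix a countable partition of $\{A=0\}$ into analytic submanifolds. Let $E^\circ$ be the one containing $x_*$, and put $B^\circ=B$.

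In both cases $x_*$ is a critical point of $\ip g{B^\circ}$ on $E^\circ$, and $\ip g{B^\circ(x_*)}=\gamma c\,|B^\circ(x_*)|_C\ne0$. Only countably many triples $(E^\circ,B^\circ,\gamma)$ occur. By Lemma~\ref{lem:null}(ii), $\PP\{\tau(\xi)=c\}=0$.
\end{proof}

\section{Proofs of the main results}

For tied models $k$ and $j$, write $h_n=\xi_n/\sqrt n$ and $\widehat z_n=(\widehat\theta_{k,n},\widehat\theta_{j,n})$. Then $\widehat z_n\in\mathcal A(h_n)$ and $T_{k,n}-T_{j,n}=n\Delta(h_n)$. Put
\[
t_n^\circ=\frac{\sqrt n\,\Delta(h_n)}{|D(\widehat z_n)|_C},
\]
with $t_n^\circ=0$ if $D(\widehat z_n)=0$. By Proposition~\ref{prop:norm}, almost surely $t_{kj,n}=\{1+o(1)\}t_n^\circ$, and for large $n$ we have $\widehat\sigma_{kj,n}=0$ exactly when $D(\widehat z_n)=0$.

\subsection{Proof of Theorem~\ref{thm:lil}}

By the strong law, $h_n\to0$ almost surely. Lemma~\ref{lem:euler} gives
\[
\min_{\kappa\in\mathcal R}\bigl|\sqrt n\,\Delta(h_n)-\kappa\ip{\xi_n}{D(\widehat z_n)}\bigr|\le o(1)\,\|\xi_n\|\,\|D(\widehat z_n)\|.
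\]
For large $n$, $D(\widehat z_n)=0$ thus implies $T_{k,n}=T_{j,n}$. If $D(\widehat z_n)\neq0$, divide by $\sigma(\widehat z_n)\ge\|D(\widehat z_n)\|/L$. This proves (i) for $t_n^\circ$. Since $|\zeta_n|\le L\|\xi_n\|$, it follows for $t_{kj,n}$.

Consider the seminorm $g\mapsto\sup\{|\ip g{D(z)}|/\sigma(z):z\in\Theta^2,\ \sigma(z)>0\}$ on $H$. It is at most $L\|g\|$, and by the Cauchy--Schwarz inequality it is at most $1$ on $\{C^{1/2}v:\|v\|\le1\}$. So (T4) gives
\[
\limsup_n\ \sup_{z\in\Theta^2}\frac{|\zeta_n(z)|}{\sqrt{2\log\log n}}\le1,\qquad\|\xi_n\|=O(\sqrt{\log\log n})\qquad\text{almost surely.}
\]
Part (ii) now follows from (i) and $\mathcal R\subset(0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

The pairs $(\xi_n,\widehat z_n)$ are tight in $H\times\Theta^2$. By (T4) and Skorokhod's representation theorem, every subsequence has a further subsequence along which copies of these pairs satisfy $\xi_n\to\xi$ almost surely. The relation $\widehat z_n\in\mathcal A(\xi_n/\sqrt n)$ is closed, so it holds for the copies. Hence $(n^{-1/2},\xi_n,\widehat z_n)$ is almost surely an approach to $\xi$.

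In case (a) of Lemma~\ref{lem:generic}, eventually $D(\widehat z_n)=0$ and $t_n^\circ=0$. In case (b),
\[
n\Delta(h_n)\sim Wn^{1-\gamma/2},\qquad\sqrt n\,\sigma(\widehat z_n)\sim|v|_C\,n^{1-\gamma/2},\qquad t_n^\circ\to\tau(\xi)\ne0.
\]
The law of $\tau(\xi)$ does not depend on the subsequence. With Proposition~\ref{prop:norm} and the last assertion of Lemma~\ref{lem:generic}, this proves (i) and (ii). Under the hypothesis of (iii), the first relation forces $\gamma\ge2$ almost surely in case (b). The second then shows that $\sqrt n\,\sigma(\widehat z_n)$ is tight. \qed

\subsection{Proof of Corollary~\ref{cor:cons}}

Almost surely, $T_{k,n}/n\to V_k$ for every $k$, and the variables $\widehat\sigma_{kj,n}$ are bounded. The thresholds in \eqref{eq:selector} are therefore nonnegative and $o(n)$. It follows that every $j\notin K_*$ is eventually removed, and that eventually no $k\notin K_*$ removes a model $j\in K_*$.

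Let $k,j\in K_*$. In case (i), Theorem~\ref{thm:lil} gives $T_{k,n}-T_{j,n}\le\sqrt{nb_n}\,\widehat\sigma_{kj,n}$ for all large $n$, including those with $\widehat\sigma_{kj,n}=0$. In case (ii), Theorem~\ref{thm:lil}(i) and $\|\xi_n\|=O_P(1)$ give the same inequality with probability tending to one. There are finitely many pairs, so the conclusions follow. \qed

\subsection{Proof of Proposition~\ref{prop:power}}

(i) Since $P_n\ll P_0$, the functions $f(X_i,\cdot)-Q$ still lie in $H$ almost surely. So does $\ell_n/n-Q_n$, and its norm is $O_P(n^{-1/2})$. Put $r(\theta)=[n\{Q_n(\theta_n)-Q_n(\theta)\}]^{1/2}$. By the first part of Proposition~\ref{prop:norm} and the margin hypothesis, $\sqrt n\,\|D(\theta,\theta_n)\|\le Lc^{-1/2}r(\theta)$. Also $\|\widehat C_n\|_{\mathrm{op}}=O_P(1)$. Hence there is $Z_n=O_P(1)$ such that, for all $\theta\in\Theta$ and all $j$,
\[
|\ell_n(\theta)-\ell_n(\theta_n)+r(\theta)^2|\le Z_nr(\theta),\qquad
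\sqrt n\,\widehat\sigma_{kj,n}\le Z_n\{r(\widehat\theta_{k,n})+r(\widehat\theta_{j,n})\}.
\]
Since $T_{k,n}\ge\ell_n(\theta_n)$, we get $r(\widehat\theta_{k,n})\le Z_n$ and $T_{l,n}-T_{k,n}\le Z_n^2/4$ for every $l$. So model $k$ is retained with probability tending to one.

If $q_j<q_k$, then $r_j=r(\widehat\theta_{j,n})\ge\sqrt{n\delta_n}$ and $T_{k,n}-T_{j,n}\ge r_j^2-Z_nr_j$. The threshold is at most $b_n+\sqrt{b_n}\,Z_n(Z_n+r_j)=o_P(r_j^2)$. So model $j$ is removed with probability tending to one.

(ii) Suppose that $P_n^n(\widetilde q_n\ne q_*)\ge3c>0$ for all large $n$. Let $n_i=2^{i^2}$. Choose $i_0$ so that, under $P_0$, the probability that $\widetilde q_{n_i}\ne q_*$ for some $i\ge i_0$ is at most $c$. Let $B_i$ be the event that $i$ is the first such index. These events are disjoint.

We have $n_{i-1}\KL(P_{n_i}\|P_0)\to0$. By Pinsker's inequality, under $P_{n_i}$ the event $\bigcup_{i_0\le l<i}B_l$ has probability at most $2c$ for large $i$. So $B_i$ has probability at least $c$ under $P_{n_i}$. The data-processing inequality gives
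\[
c\log\{1/P_0^{n_i}(B_i)\}\le n_i\KL(P_{n_i}\|P_0)+\log2=o(\log i).
\]
Thus $P_0^{n_i}(B_i)\ge1/i$ for large $i$, which is impossible for disjoint events. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Each model has a unique pseudo-true parameter $\theta_k^*=(0,\Sigma_k^*)$. The matrix $\Sigma_k^*$ keeps the correlations that the model allows and sets the others to zero. Both determinants equal $9/16$, so the models are tied and $q_*=1$. The two log-densities differ by a nonconstant quadratic, so $\sigma_*=\sigma(\theta_2^*,\theta_1^*)>0$.

Almost surely $\widehat\theta_{k,n}\to\theta_k^*$, and $h_n(\theta_k^*)\le T_{k,n}/n-V_k\le h_n(\widehat\theta_{k,n})$. Therefore $\widehat\sigma_{21,n}\to\sigma_*$ and
\[
t_{21,n}=\zeta_n(\theta_2^*,\theta_1^*)+o(\|\xi_n\|).
\]
The scalar law of the iterated logarithm gives (i).

The central limit theorem gives $(T_{2,n}-T_{1,n})/\sqrt n\Rightarrow\mathcal N(0,\sigma_*^2)$, so a consistent deterministic gap divided by $\sqrt n$ must tend to infinity. Under the correlations in (ii), model~2 is correct for large $n$ and model~1 is not. The population values differ by $O(n^{-1/2})$, so $T_{2,n}-T_{1,n}=O_P(\sqrt n)$ and model~1 is selected. \qed

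\subsection{Proof of Proposition~\ref{prop:missing}}

Each of the three observation patterns has probability $1/3$. Complete cases have law $\mathcal N(0,\frac37I_2)$. A coordinate observed alone has mean zero and variance $9/7$. Thus $\mu=0$ is optimal for every $\Sigma$. Let $v_1,v_2$ be the variances in $\Sigma$, let $\rho$ be the correlation, and put $s=1/(1-\rho^2)$. Up to a constant,
\[
-2Q(0,\Sigma)=\sum_{i=1}^2\Bigl(\frac23\log v_i+\frac{s+3}{7v_i}\Bigr)-\frac13\log s.
\]
For fixed $\rho$ this is minimized at $v_i=v(\rho)=3(s+3)/14$. The minimum is $\frac43\log(s+3)-\frac13\log s$ plus a constant, with derivative $(s-1)/\{s(s+3)\}$ in $s$. So $Q$ has the unique maximizer $\theta^*=(0,\frac67I_2)$. It belongs to both models, and $q_*=0$. Model~2 contains a full neighborhood of $\theta^*$, and model~1 is locally $\{\rho=0\}$.

Use the coordinates $\rho$ and $w=(\mu,v_1-v(\rho),v_2-v(\rho))$. Near $\theta^*$, for some $c>0$,
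\[
Q(\theta^*)-Q(\rho,0)=\rho^4/16+O(\rho^6),\qquad Q(\rho,0)-Q(\rho,w)\ge c\|w\|^2.
\]
Both fits converge to $\theta^*$, and the first two derivatives of $\xi_n$ are uniformly $O_P(1)$ there. Hence $\widehat w=O_P(n^{-1/2})$ in both models, and
\[
T_{2,n}-T_{1,n}=\max_\rho\bigl\{-n\rho^4/16+O(n\rho^6)+\sqrt n\,\omega_n\rho+O_P(\sqrt n\rho^2)\bigr\}+O_P(1),
\]
with the maximum over a small neighborhood of $0$. Here $\omega_n=\partial_\rho\xi_n(\theta^*)$ is the normalized sum of the scores $\frac76Y_1Y_2\mathbf 1\{O=\{1,2\}\}$. These have variance $1/12$, so $\omega_n\Rightarrow Z/\sqrt{12}$.

Rescaling $\rho$ by $n^{-1/6}$ gives, up to factors $1+o_P(1)$,
\[
\widehat\rho=(4\omega_n)^{1/3}n^{-1/6},\qquad T_{2,n}-T_{1,n}=\tfrac34\sqrt n\,|\omega_n\widehat\rho|,\qquad\widehat\sigma_{21,n}=|\widehat\rho|/\sqrt{12}.
\]
The last relation uses Proposition~\ref{prop:norm}. Both limits follow. The statements on selection follow from $\log n=o(n^{1/3})$ and Corollary~\ref{cor:cons}. \qed

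\end{document}
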